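# Convergence of Monte-Carlo Gradient Search Regulated by the Sample Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient search with a constant step $\rho$ is studied for an objective that is bounded below and has an $L$-Lipschitz gradient. The sample size is regulated by the empirical norm test, which compares the estimated standard error with $\theta$ times the norm of the sample mean. The stochastic gradient is unbiased, and its variance is bounded by an affine function of the objective that is unknown to the method. We prove that the squared gradient norms are almost surely summable if $\rho L/2+\theta^2<1$, no step uses a sample that fails the test, and the reciprocals of the failed sample sizes have a finite sum. Neither higher moments nor a prescribed growth of the sample size is needed. For uniformly bounded variance, one variant converges linearly under the Polyak–Łojasiewicz condition, and another reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ trials with any fixed probability below one. Examples show that convergence can fail if $\rho L/2+\theta^2>1$, if failed samples are used for steps, or if only the moments of order below two are bounded.

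**Key words:** Monte-Carlo method, stochastic optimization, adaptive sampling, norm test, selection bias.

## 1. Introduction

The problem studied in this paper is

$$F(x)=\mathbf E f(x,\omega)\to\min_{x\in R^n},\tag{1}$$

where the distribution of $\omega$ may depend on $x$. Throughout, $F^+=\inf F>-\infty$ and $\nabla F$ is Lipschitz with constant $L$. A Monte-Carlo trial at $x$ returns a random vector $G$ with $\mathbf EG=\nabla F(x)$. Its variance is denoted by $K(x)=\mathbf E|G-\nabla F(x)|^2$.

Gradient search with a suitable constant step converges when the variance of the gradient estimate is kept proportional to $|\nabla F|^2$ (Polyak, 1983). Sakalauskas (2000) implemented this principle by the procedure

$$x^{t+1}=x^t-\rho\tilde G_t,\qquad N^{t+1}>C/|\tilde G_t|^2,\tag{2}$$

where $\tilde G_t$ is the mean of $N^t$ trials at $x^t$. His main theorem gives $\nabla F(x^t)\to0$ almost surely if $K(x)<K$, $\rho\le1/L$ and $C\ge4K$. A variance bound must therefore be known. For practical use he proposed a rule based on the sample covariance, but did not give a convergence proof for it.

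The same gap remains in the later work on the norm test and its relatives (Byrd *et al.*, 2012; De *et al.*, 2017; Bollapragada *et al.*, 2018). The algorithms use the sample variance, whereas the theorems assume a test with the true variance and the true gradient. There are two difficulties:

- the sample variance may vanish with probability close to one while the sample mean points in the wrong direction (cf. Bahadur and Savage, 1956);
- a sample is accepted on the basis of its own values, so the accepted mean is biased.

Convergence theorems for empirical rules have been obtained by adding a minimal sample size or an inflation factor that grows with the iteration number (Hashemi *et al.*, 2014; Shashaani *et al.*, 2018; Ha *et al.*, 2026). The closest recent work is Jastrzębski (2026). It shows, under an absolute continuity assumption, that no terminating test on the current sample can guarantee Polyak's condition. It then obtains iteration and sample bounds for a lagged rule of type (2) that uses a variance bound, and leaves the version with estimated variance without analysis. Knowledge of the variance can also be avoided by a schedule with $\sum_t1/N^t<\infty$, or by adaptively decreasing steps (Faw *et al.*, 2022), but these results do not justify the test.

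We prove that the empirical test is sufficient by itself, although Polyak's condition may be violated. The error that escapes the test is bounded in terms of the probability that the test fails, and so it can be charged to the increases of the sample size. To our knowledge, this is the first convergence theorem for the empirical norm test under second moments alone, without a known variance bound and without prescribed growth of the sample.

## 2. Monte-Carlo Estimators and the Tested Gradient Search

For independent trials $G_1,G_2,\dots$ at one point and $N\ge2$, put

$$\tilde G^{(N)}=\frac1N\sum_{j=1}^NG_j,\qquad \big(S^{(N)}\big)^2=\frac1{N(N-1)}\sum_{j=1}^N\big|G_j-\tilde G^{(N)}\big|^2.\tag{3}$$

The second quantity is an unbiased estimator of $K(x)/N$.

Fix $\rho>0$, $0<\theta<1$, $0\le\lambda\le1/2$ and a point $x^0$. Put $Q^0=0$ and $\Delta=F(x^0)-F^+$. At iteration $t$, a size $N^t\ge2$ is chosen from the past observations, and a fresh sample of this size is drawn at $x^t$. Its estimators (3) are denoted by $\tilde G_t$ and $S_t$. The iteration *passes* if

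$$S_t^2\le\theta^2|\tilde G_t|^2+\lambda Q^t.\tag{4}$$

In this case

$$x^{t+1}=x^t-\rho\tilde G_t,\qquad Q^{t+1}=Q^t+\theta^2|\tilde G_t|^2-S_t^2.\tag{5}$$

Otherwise the iteration *fails*. Then $Q^{t+1}=Q^t$, and either of two actions is allowed:

- *discarding:* $x^{t+1}=x^t$;
- *enlargement:* trials are added to the same sample up to any size $N'$ for which $S^{(N')}\le\theta|\tilde G^{(N')}|$, and $x^{t+1}=x^t-\rho\tilde G^{(N')}$.

The choice of the action and of $N'$ may depend on the data in any measurable way. If $\nabla F(x^t)\ne0$, all large $N'$ are admissible almost surely, by the strong law of large numbers. An enlargement that never ends thus means that $x^t$ is already stationary; formally we count it as discarding.

For $\lambda=0$, condition (4) is the usual empirical norm test, and $Q^t$ has no influence on the iterates. For $\lambda>0$, part of the margin by which earlier tests were passed may be spent later. In both cases $Q^{t+1}\ge(1-\lambda)Q^t\ge0$.

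The sample sizes enter the main theorem only through

$$H=\sum_{t:\ \text{iteration }t\text{ fails}}\frac1{N^t}.\tag{6}$$

**Theorem 1.** *Assume that, for some constants $K,K_1\ge0$,*

$$K(x)\le K+K_1\big(F(x)-F^+\big),\qquad x\in R^n,\tag{7}$$

*and that*

$$\delta=1-\frac{\rho L}2-\theta^2>0.\tag{8}$$

*Then, almost surely on the event $\{H<\infty\}$,*

$$\sum_{t=0}^\infty|\nabla F(x^t)|^2<\infty,\qquad\text{and hence}\qquad\nabla F(x^t)\to0.\tag{9}$$

*If $K_1=0$, then also*

$$\mathbf E\sum_{t=0}^\infty|\nabla F(x^t)|^2\le c\Big(\frac\Delta\rho+K\,\mathbf EH\Big).\tag{10}$$

Here and below, $c$ denotes positive constants depending only on $\theta$ and $\delta$. Condition (7) is of the type used by Khaled and Richtárik (2023). It allows a term proportional to $|\nabla F|^2$, because $|\nabla F|^2\le2L(F-F^+)$.

The condition $H<\infty$ can be enforced without any information about the noise. Suppose that the size is kept after a pass and is multiplied by at least $1+\alpha$ after a failure, where $\alpha>0$. Then $H\le(1+\alpha)/(\alpha N^0)$. With $\lambda=0$ and enlargement, this is the loop of De *et al.* (2017), run with a threshold $\theta<1$.

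More generally, one may use a size $n_m$ after the $m$-th failure, where $\sum_m1/n_m<\infty$. The idea of advancing a schedule only upon an observed sign of noise goes back to Kesten (1958), who applied it to step lengths.

If the test is combined with a rule of type (2), a linear rate holds for every positive value of $C$.

**Theorem 2.** *Let (8) hold, and let $K(x)\le K$ and $|\nabla F(x)|^2\ge2l(F(x)-F^+)$ for all $x$, where $K,l>0$. Take $\lambda=0$ and any $C>0$. Assume that the sizes are nondecreasing, and that $N^{t+1}\ge2N^t$ whenever iteration $t$ fails or $N^t|\tilde G_t|^2<C$. Then*

$$\mathbf E\big(F(x^t)-F^+\big)\le\Big(\Delta+\frac{c\rho K}{N^0}\Big)\Big(1-\frac1c\min\Big\{1,\rho l,\frac CK\Big\}\Big)^t.\tag{11}$$

Convexity is not required here. The linear-rate theorem of Sakalauskas (2000), which concerns the distance to the solution under a lower bound on the Hessian, requires $C\ge K\max\{4,L^2/l\}$.

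The proofs are in the Appendix. Their main ingredient is the following inequality, valid for *every* event $A$ determined by a sample of size $N$:

$$\Big(\mathbf E\,|\tilde G^{(N)}-\nabla F(x)|^2\,1_A\Big)^{1/2}\le\Big(\mathbf E\,\big(S^{(N)}\big)^2\,1_A\Big)^{1/2}+7\Big(\frac{K(x)}N\,\mathbf P(A^c)\Big)^{1/2}.\tag{12}$$

When $A$ is the event that the test is passed, the unknown variance appears only multiplied by the probability of failure. This is why the passed iterations are absent from (6).

## 3. Statistical Testing and the Number of Trials

A user who knew $K(x)$ and $|\nabla F(x)|$ would take samples of size proportional to $K(x)/|\nabla F(x)|^2$. The empirical test may call for larger samples, since it sometimes fails by chance. The term $\lambda Q^t$ in (4) keeps this excess small.

**Theorem 3.** *Let (8) hold, and let $K(x)\le K$ for all $x$. Take $\lambda=1/2$ and discard the failed samples. Put $N^t=m_t^2$, where $m_0\ge2$ is an integer and $m_t-m_0$ is the number of failures before iteration $t$. For $\varepsilon>0$, let $R\ge1$ satisfy*

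$$K(x)\le R\,|\nabla F(x)|^2\quad\text{whenever}\quad|\nabla F(x)|>\varepsilon,\tag{13}$$

*and put*

$$\tau=\min\{t:|\nabla F(x^t)|\le\varepsilon\},\qquad k=2+\frac{\Delta/\rho+K/m_0}{\varepsilon^2}.$$

*Then, for $0<\beta<1$, with probability at least $1-\beta$,*

$$\tau\le\frac{ck}\beta,\qquad\max_{t\le\tau}N^t\le c\Big(m_0^2+R+\frac{\ln^2k}{\beta^2}\Big).\tag{14}$$

*If $K(x)\le R|\nabla F(x)|^2$ holds for all $x$, then $\sup_tN^t<\infty$ almost surely.*

The number of trials made before iteration $\tau$ is at most the product of the two bounds in (14). The value $R=\max\{1,K/\varepsilon^2\}$ is always admissible. For fixed $\beta$ and $m_0$ this gives $O(\varepsilon^{-4})$ trials, although the procedure uses none of $K$, $R$, $\Delta$, $\varepsilon$.

Suppose that $\Delta,K>0$, and take $\rho=1/L$, $\theta=1/2$ and $m_0=\lceil\ln(1/\varepsilon)\rceil$. For all sufficiently small $\varepsilon$, the bound becomes $c\beta^{-1}L\Delta K\varepsilon^{-4}$. For fixed $\beta$, this is the order of the lower bound of Arjevani *et al.* (2023) in unrestricted dimension.

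When the variance decreases together with the gradient, the same procedure benefits from the smaller value of $R$. In contrast, the sizes given by (2) tend to infinity whenever $\tilde G_t\to0$, even in the absence of noise.

## 4. Application to Quadratic Problems

In this section and the next, the sample size is changed only after a failure.

**Example 1: the range (8).** Put $a=\rho L/2$ and suppose that $a+\theta^2>1$. Let $F(x)=L|x|^2/2$ and $|x^0|\ge1$. If $a\ge1$, the gradients do not tend to zero even without noise.

Let $a<1$ and $n>N=N^0$. At $x\ne0$, let the noise $G-\nabla F(x)$ be uniform on the $n$ vertices of a regular simplex that is centred at the origin and lies in the hyperplane orthogonal to $x$. If the vertices have norm $r$, distinct vertices have inner product $-\kappa r^2$, where $\kappa=1/(n-1)$. Hence every sample of size $N$ satisfies

$$|\tilde G^{(N)}-Lx|^2\ge\frac{r^2}N\big(1-(N-1)\kappa\big),\qquad\big(S^{(N)}\big)^2\le\frac{r^2}N(1+\kappa).$$

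Choose $r$ so that the first bound equals $L^2(1-a)/a$. If $|x^t|\ge1$, orthogonality gives $|\tilde G_t|^2\ge L^2/a$. For sufficiently large $n$ it follows that

$$\frac{S_t^2}{|\tilde G_t|^2}\le\frac{(1-a)(1+\kappa)}{1-(N-1)\kappa}\le\theta^2,\qquad|x^{t+1}|^2\ge(1-2a)^2+4a(1-a)=1.$$

Thus the noise is bounded and $H=0$, but $|\nabla F(x^t)|\ge L$ for all $t$. Apart from its boundary, the range (8) cannot be enlarged in a statement valid for all dimensions.

**Example 2: steps with failed samples.** Suppose that the size is doubled after each failure, but that the step $-\rho\tilde G_t$ is always made, as in (2). Let $F(x)=Lx_1^2/2$ on $R^2$, and put $y=|x_2|$. Let the noise equal $\pm e^y(1,1)$ with probability $e^{-2y}/2$ for each sign, and zero otherwise. Then $K(x)=2$.

While the noise is zero, the test passes and $y$ is unchanged. Hence samples containing nonzero noise occur infinitely often. Given that a sample contains a nonzero noise value, it contains more than one with probability at most $Ne^{-2y}$. If it contains exactly one, that value displaces each coordinate by $\rho e^y/N$ in absolute value.

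When $y$ is large and $N\le y$, this displacement is at least $3y$. Then $y$ at least doubles, and the inequality $N\le y$ is preserved. Start from a large value $y_0\ge N^0$. With probability at least $1-\sum_{i\ge0}2^iy_0\exp(-2^{i+1}y_0)$, the displacements are unbounded, and therefore so is $|\nabla F(x^t)|$.

## 5. A Problem with Rare Large Errors

**Example 3: the second moment.** We show that (7) cannot be replaced by uniform bounds on all noise moments of order $p<2$.

Let $n=1$, and take $x^0\ge3$ with $(x^0)^{-2}\le L/2$. Let $\psi:R\to[0,1]$ be $(L/2)$-Lipschitz, supported in an interval $[0,b]$, and equal to one on a closed interval of length $\rho$. Define

$$F'(x)=\frac{x}{(x^0)^2}\quad(x<x^0),\qquad F'(x)=\frac1x-\sum_{i\ge1}\psi\big(x-x^0e^{bi}\big)\quad(x\ge x^0).$$

The terms of the sum have disjoint supports, so $F'$ is $L$-Lipschitz. Each has integral at most $b$, and at most $b^{-1}\ln(x/x^0)$ of them begin to the left of $x\ge x^0$. Thus $F(x)\ge F(x^0)$ for such $x$, and $F$ is bounded below.

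For $x<x^0$, let there be no noise. For $x\ge x^0$, put

$$h(x)=\min\{F'(x),-1/x\},\qquad\pi(x)=(x\ln x)^{-2}.$$

Let $G=h$ with probability $1-\pi$, and $G=h+(F'-h)/\pi$ with probability $\pi$. Then $\mathbf EG=F'$. Since $0\le F'-h\le2/x$,

$$\mathbf E|G-F'|^p\le(2/x)^p(1+\pi^{1-p}),\qquad K(x)\le4\ln^2x.$$

The first expression is bounded in $x$ for each $p<2$.

As long as only the first outcome occurs, $S_t=0$ and the test passes. Along this deterministic path,

$$\rho/x^t\le x^{t+1}-x^t\le\rho,\qquad (x^t)^2\ge(x^0)^2+2\rho t.$$

The path therefore visits every interval on which a translate of $\psi$ equals one, and there $|F'|\ge2/3$. The probability that the second outcome ever occurs is at most $N^0\sum_t\pi(x^t)$, summed along this path. This tends to zero as $x^0\to\infty$. So, with probability arbitrarily close to one, $H=0$ and $F'(x^t)\not\to0$.

## 6. Discussion and Conclusions

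The variance bound required by the method of Sakalauskas (2000) can be replaced by the sample variance. For the resulting procedure, Theorem 1 allows the variance to grow as in (7), admits every step $\rho<2(1-\theta^2)/L$, and gives summability of the squared gradient norms. The classical condition $\sum_t1/N^t<\infty$ has to be imposed only on the failed iterations. Reusing a sample during its enlargement does not narrow the admissible range of steps.

Several restrictions remain. An upper bound on $L$ is needed. The test uses the trace of the sample covariance, and we make no claim about the Hotelling metric proposed by Sakalauskas. Theorem 3 concerns the test with $\lambda=1/2$, and it bounds the cost of reaching an $\varepsilon$-stationary point without certifying that one has been reached.

## Appendix

In the first two lemmas the point $x$ and the size $N\ge2$ are fixed. Write

$$g=\nabla F(x),\quad\tilde G=\tilde G^{(N)},\quad S=S^{(N)},\quad\xi_j=G_j-g,\quad\xi=\tilde G-g,\quad v=K(x)/N,$$

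and $\|X\|=(\mathbf E|X|^2)^{1/2}$. We have $\mathbf E|\xi|^2=\mathbf ES^2=v$ and

$$W:=|\xi|^2-S^2=\frac1{N(N-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad\mathbf EW=0.$$

**Lemma 1.** *Let $A$ be any event determined by $G_1,\dots,G_N$. Put*

$$\varphi=\mathbf P(A^c),\qquad u=\sqrt{v\varphi},\qquad e=\|\xi1_A\|,\qquad s=\|S1_A\|.$$

*Then*

$$\mathbf E|W|1_{A^c}\le6u(e+s)+5u^2,\qquad e\le s+7u.\tag{1A}$$

The proof uses the averaging of a $U$-statistic over splits of the sample (cf. Hoeffding, 1963). It also uses the fact, familiar from robust estimation, that a rare event has little effect on a mean when the variance is bounded (cf. Steinhardt *et al.*, 2018).

*Proof.* Put $N_1=\lceil N/2\rceil$ and $N_2=N-N_1$, so that $1\le N_1/N_2\le2$. For a set $I\subset\{1,\dots,N\}$ of size $N_1$, let $X$ and $Y$ be the means of the $\xi_j$ over $I$ and over its complement. They are independent, with $\|X\|^2\le2v$ and $\|Y\|^2\le3v$. Denote by $\operatorname{av}$ the average over all such $I$. The formulas for sampling without replacement give

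$$\operatorname{av}\langle X,Y\rangle=W,\qquad\operatorname{av}|X|^2=|\xi|^2+\frac{N_2}{N_1}S^2,\qquad\operatorname{av}|Y|^2=|\xi|^2+\frac{N_1}{N_2}S^2.\tag{2A}$$

Fix $I$, and put

$$\varphi_1=\mathbf P(A^c\mid\xi_j,\ j\in I),\qquad\varphi_2=\mathbf P(A^c\mid\xi_j,\ j\notin I),\qquad B_i=\{\varphi_i\le1/2\}.$$

Markov's inequality gives $\mathbf P(B_i^c)\le2\varphi$. Moreover,

$$\|X1_{B_1}\|^2\le2\,\mathbf E|X|^2(1-\varphi_1)=2\|X1_A\|^2.$$

By the conditional Cauchy–Schwarz inequality, $\mathbf E(|Y|1_{A^c}\mid\xi_j,\ j\in I)\le\sqrt{3v\varphi_1}$. Therefore

$$\mathbf E|X||Y|1_{A^c}1_{B_1}\le\|X1_{B_1}\|\sqrt{3v\varphi}\le\sqrt6\,u\,\|X1_A\|.$$

In the same way, $\mathbf E|X||Y|1_{A^c}1_{B_2}\le2u\|Y1_A\|$. On the remaining event, independence gives

$$\mathbf E|X||Y|1_{B_1^c}1_{B_2^c}=\mathbf E|X|1_{B_1^c}\cdot\mathbf E|Y|1_{B_2^c}\le\sqrt{4v\varphi}\,\sqrt{6v\varphi}\le5u^2.$$

Add the three bounds and average over $I$. By (2A) and Jensen's inequality,

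$$|W|\le\operatorname{av}|X||Y|,\qquad\operatorname{av}\|X1_A\|\le e+s,\qquad\operatorname{av}\|Y1_A\|\le\sqrt2\,(e+s).$$

Since $\sqrt6+2\sqrt2<6$, the first inequality in (1A) follows.

Next, $e^2-s^2=\mathbf EW1_A=-\mathbf EW1_{A^c}\le6u(e+s)+5u^2$. Hence

$$(e-3u)^2\le s^2+6us+14u^2\le(s+4u)^2.$$

This gives the second inequality, which is (12). ∎

**Lemma 2.** *Put*

$$U=|\tilde G|^2-S^2,\qquad U^+=\max\{U,0\},\qquad\zeta=\sup_{i>N}\frac1i\Big|\sum_{j=N+1}^i\xi_j\Big|,\qquad\vartheta=\sqrt{\frac{1+\theta^2}2}<1.$$

*The variable $\zeta$ is independent of $G_1,\dots,G_N$, and $\mathbf E\zeta^2\le16v$. If $N'>N$ and $D=\tilde G^{(N')}$ satisfies $S^{(N')}\le\theta|D|$, then*

$$(1-\vartheta)|D|\le\sqrt{U^+}+|g|+\zeta.\tag{3A}$$

*Proof.* Independence is clear. By Doob's inequality, the indices $2^jN<i\le2^{j+1}N$ contribute at most

$$\frac{4\cdot2^{j+1}NK(x)}{(2^jN)^2}=8\cdot2^{-j}v$$

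to $\mathbf E\zeta^2$. Summing over $j\ge0$ gives $16v$.

The quantity

$$P_i=\sum_{j\le i}|G_j|^2=i|\tilde G^{(i)}|^2+i(i-1)\big(S^{(i)}\big)^2$$

is nondecreasing in $i$. Hence

$$P_N\le P_{N'}\le\Big(\theta^2+\frac{1-\theta^2}{N'}\Big)(N'|D|)^2\le(\vartheta N'|D|)^2.$$

Since $N^2|\tilde G|^2=P_N+N(N-1)U$, we obtain $N|\tilde G|\le\vartheta N'|D|+N\sqrt{U^+}$. On the other hand, $N'|D|\le N|\tilde G|+N'(|g|+\zeta)$. These two inequalities give (3A). ∎

Now let $\mathcal F_t$ be generated by the samples of the iterations before $t$, each regarded as an infinite sequence. Let $\mathbf E_t$ be the corresponding conditional expectation, and let $A_t$ be the event (4). Put

$$g_t=\nabla F(x^t),\qquad\varphi_t=\mathbf E_t1_{A_t^c},\qquad z_t^2=\mathbf E_t|\tilde G_t|^21_{A_t},\qquad\Psi_t=\frac{F(x^t)-F^+}\rho+\Big(1+\frac\delta2\Big)Q^t\ge0.$$

**Lemma 3.** *Under (7) and (8), with $c_1=\delta/16$ and a constant $c_2>0$ depending only on $\theta$ and $\delta$,*

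$$\mathbf E_t\Psi_{t+1}\le\Psi_t-c_1\big(|g_t|^2+z_t^2\big)+c_2\frac{K(x^t)\varphi_t}{N^t}.\tag{4A}$$

*Proof.* Condition on $\mathcal F_t$, omit the index $t$, and use the notation of Lemma 1 with $A=A_t$. Put $a=\rho L/2<1$ and $M=z+s+u$. By (1A),

$$e\le7M,\qquad e^2\le s^2+49uM,\qquad\mathbf E|W|1_{A^c}\le cuM.$$

On $A^c$ we have $S>\theta|\tilde G|$, and so $|g|\le|\xi|+S/\theta$. Integrating over $A^c$ and using the Cauchy–Schwarz inequality gives $\varphi|g|\le2u/\theta$. Integrating $|g|\le|\tilde G|+|\xi|$ over $A$ gives $(1-\varphi)|g|\le z+e$. Thus

$$|g|\le z+s+9u/\theta\le cM,\qquad\varphi|g|^2\le cuM.\tag{5A}$$

Write $x^{t+1}=x^t-\rho D$. The Lipschitz condition gives

$$\big(F(x^{t+1})-F(x^t)\big)/\rho\le-\langle g,D\rangle+a|D|^2.\tag{6A}$$

On $A$ we have $D=\tilde G$, and the right side of (6A) equals

$$-(1-a)|\tilde G|^2+|\xi|^2+\langle g,\xi\rangle.$$

Also, $\mathbf E\langle g,\xi\rangle1_A=-\mathbf E\langle g,\xi\rangle1_{A^c}\le|g|u$. The integral of the right side of (6A) over $A$ is therefore at most $-(1-a)z^2+s^2+cuM$.

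On $A^c$, either $D=0$ or Lemma 2 applies. In both cases the right side of (6A) is at most $c(U^++|g|^2+\zeta^2)$. Since $U=|g|^2+2\langle g,\xi\rangle+W$,

$$\mathbf EU^+1_{A^c}\le\varphi|g|^2+2|g|u+\mathbf E|W|1_{A^c}\le cuM.$$

By independence, $\mathbf E\zeta^21_{A^c}\le16u^2$. Together with (5A), this bounds the integral over $A^c$ by $cuM$.

Finally, $\mathbf E_tQ^{t+1}-Q^t=\theta^2z^2-s^2$ and $1-a=\theta^2+\delta$. Consequently,

$$\mathbf E_t\Psi_{t+1}-\Psi_t\le-\frac\delta2(z^2+s^2)+cu(z+s+u)\le-\frac\delta4(z^2+s^2)+cu^2.$$

By (5A), $|g|^2+z^2\le4(z^2+s^2)+cu^2$. Since $u^2=K(x^t)\varphi_t/N^t$, inequality (4A) follows. ∎

### Proof of Theorem 1

Put $Y_t=1_{A_t^c}/N^t\in[0,1]$. Then $H=\sum_tY_t$ and $\mathbf E_tY_t=\varphi_t/N^t$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the sequence

$$\exp\sum_{i<t}\Big(\frac12\mathbf E_iY_i-Y_i\Big)$$

is a nonnegative supermartingale, and so it is almost surely bounded. Hence $\sum_t\varphi_t/N^t<\infty$ almost surely on $\{H<\infty\}$.

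We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy

$$\mathbf E_t\Psi_{t+1}\le(1+\alpha_t)\Psi_t+\beta_t-\gamma_t,$$

then $\sum_t\gamma_t<\infty$ almost surely on $\{\sum_t(\alpha_t+\beta_t)<\infty\}$. By (7), $K(x^t)\le K+K_1\rho\Psi_t$. So (4A) gives such an inequality with

$$\alpha_t=\frac{c_2K_1\rho\,\varphi_t}{N^t},\qquad\beta_t=\frac{c_2K\varphi_t}{N^t},\qquad\gamma_t=c_1|g_t|^2.$$

This proves (9).

If $K_1=0$, summing (4A) up to a bounded stopping time $T$ gives

$$\mathbf E\Psi_T+c_1\mathbf E\sum_{t<T}|g_t|^2\le\frac\Delta\rho+c_2K\,\mathbf EH.\tag{7A}$$

Letting $T\to\infty$ proves (10). ∎

### Proof of Theorem 2

For $\lambda=0$ the sequence $Q^t$ is nondecreasing. Hence (4A) remains true with $\Psi_t$ replaced by $\Phi_t=(F(x^t)-F^+)/\rho$. Put

$$w=4c_2K,\qquad\eta=\min\{1/4,\ c_1C/w\}.$$

On $A_t$, either the size is at least doubled or $1/N^t\le|\tilde G_t|^2/C$. In both cases,

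$$\frac1{N^{t+1}}\le\frac{1-\eta}{N^t}+\frac{\eta|\tilde G_t|^2}C.$$

On $A_t^c$ we have $1/N^{t+1}\le1/(2N^t)$. Therefore

$$\frac{c_2K\varphi_t}{N^t}+\mathbf E_t\frac w{N^{t+1}}\le\frac w{N^t}\Big(\frac34\varphi_t+(1-\eta)(1-\varphi_t)\Big)+\frac{w\eta}Cz_t^2\le(1-\eta)\frac w{N^t}+c_1z_t^2.$$

Combining this with (4A) and $|g_t|^2\ge2l\rho\,\Phi_t$, we obtain

$$\mathbf E_t\Big(\Phi_{t+1}+\frac w{N^{t+1}}\Big)\le\big(1-\min\{2c_1\rho l,\eta\}\big)\Big(\Phi_t+\frac w{N^t}\Big).$$

Iterating this inequality gives (11). ∎

### Proof of Theorem 3

Here $H\le\sum_{m\ge m_0}m^{-2}\le2/m_0$. By (7A),

$$\mathbf E\tau\le ck,\qquad\mathbf EQ^T\le ck\varepsilon^2\quad\text{for every bounded stopping time }T.\tag{8A}$$

Put $\bar N=128R/\theta^4$ and $y_t=Q^t+\varepsilon^2$. We first prove that

$$N^t\varphi_t\le\bar N\,\mathbf E_t\ln\frac{y_{t+1}}{y_t}\qquad\text{if }|g_t|>\varepsilon\text{ and }N^t\ge\bar N.\tag{9A}$$

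Condition on $\mathcal F_t$, omit the index $t$ where possible, and put

$$J=\theta^2|\tilde G|^2-S^2,\qquad Z=|\xi|^2+S^2,\qquad r=\frac{|g|^2}{y+|g|^2},\qquad\Lambda=\ln\frac{y_{t+1}}{y_t}=\ln\Big(1+\frac{J1_A}y\Big).$$

Then $A=\{J\ge-Q/2\}$. The inequality $|\tilde G|^2\ge|g|^2/2-|\xi|^2$ and condition (13) give

$$J\ge\theta^2|g|^2/2-Z,\qquad\mathbf EZ=2v\le2R|g|^2/N.$$

Since $|g|>\varepsilon$, a failure implies

$$Z>\frac{Q+\theta^2|g|^2}2\ge\frac{\theta^2(y+|g|^2)}4.$$

By Markov's inequality,

$$N\varphi\le\frac{8Rr}{\theta^2}=\frac{\bar N\theta^2r}{16}.\tag{10A}$$

The event $\{Z\le\theta^2|g|^2/4\}$ has probability at least $1-8R/(\theta^2N)\ge1/2$. On it $J\ge\theta^2|g|^2/4$, so the test passes. The inequality $\ln(1+b)\ge b/(1+b)$ for $b\ge0$ then gives $\Lambda\ge\theta^2r/4$. Thus $\mathbf E\max\{\Lambda,0\}\ge\theta^2r/8$.

If $\Lambda<0$, then $-y/2\le J<0$ and $Z>\theta^2|g|^2/2$. In this case both

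$$-\Lambda\le\frac{2|J|}y\le\frac{2Z}y\qquad\text{and}\qquad-\Lambda\le\ln2\le\frac{2Z}{\theta^2|g|^2}.$$

Hence $-\Lambda\le4Z/\big(\theta^2(y+|g|^2)\big)$, and

$$\mathbf E\max\{-\Lambda,0\}\le\frac{8Rr}{\theta^2N}\le\frac{\theta^2r}{16}.$$

It follows that $\mathbf E\Lambda\ge\theta^2r/16$. Together with (10A), this proves (9A).

Let $\sigma$ be the first $t$ with $N^t\ge\bar N$, and put

$$V=\sum_{\sigma\le t<\tau}N^t1_{A_t^c}.$$

Sum (9A) over $\sigma\le t<\min\{\tau,T\}$ for a fixed integer $T$, and take expectations. The logarithms telescope, and $y_t\ge\varepsilon^2$. Using Jensen's inequality and (8A), and letting $T\to\infty$, we get

$$\mathbf EV\le\bar N\ln(1+ck)\le cR\ln k.$$

By Markov's inequality, with probability at least $1-\beta$ we have both $\tau\le ck/\beta$ and $V\le cR\beta^{-1}\ln k$.

For $t\le\sigma$ we have $m_t\le\max\{m_0,\sqrt{\bar N}+1\}$. Each later failure increases $m_t^3$ by at most $5m_t^2=5N^t$, because $m_t\ge2$. On the event just described, therefore,

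$$N^\tau\le\max\{m_0,\sqrt{\bar N}+1\}^2+(5V)^{2/3}\le c\Big(m_0^2+R+R^{2/3}\big(\beta^{-2}\ln^2k\big)^{1/3}\Big).$$

The last product is at most $R+\beta^{-2}\ln^2k$. Since the sizes are nondecreasing, (14) follows.

For the final assertion, let $K(x)\le R|\nabla F(x)|^2$ for all $x$. If $g_t=0$, every trial returns zero and the procedure never changes its state again. If $g_t\ne0$ and $N^t\ge\bar N$, the estimate for $Z$ above shows that $Q^{t+1}>0$ with conditional probability at least $1/2$. Let $\sigma'$ be the first $t$ with $N^t\ge\bar N$ and $Q^t>0$. Then $\sigma'<\infty$ almost surely on the event $\{N^t\to\infty\}$.

From time $\sigma'$ on, $Q^t$ stays positive. The proof of (9A) then applies with $\varepsilon=0$, and both sides of (9A) vanish if $g_t=0$. Summing (9A) and (4A) from $\sigma'$ as before, we obtain on $\{\sigma'<\infty\}$

$$\mathbf E\Big(\sum_{t\ge\sigma'}N^t1_{A_t^c}\ \Big|\ \mathcal F_{\sigma'}\Big)\le\bar N\ln\frac{\Psi_{\sigma'}+c_2K}{Q^{\sigma'}}<\infty.$$

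So only finitely many failures follow $\sigma'$, and the event $\{N^t\to\infty\}$ has probability zero. ∎
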